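# Learning First-Best Contracts for GenAI Creators with Shared Costs and Private Capabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A content platform that misprices human effort against generative AI (GenAI) pushes capable creators toward cheap content. Learning the right prices by searching over contracts takes time exponential in the dimension of the contract. We show that this search is unnecessary when creators share costs and differ in what they are able to do. In our model, myopic creators choose hidden methods from private, adversarially changing sets, and the platform sees only a noisy outcome with $m$ possible non-null values. We assume that one unknown bounded contract reimburses the cost of every method in expectation. Our algorithm then has regret $O(mT^{2/3}\log T)$ against the first best, which is the entire surplus of every creator. Without this assumption, we compete with the best contract that preserves the effort induced by a given reference contract, with regret $O(m^{1/5}T^{4/5})$. For bounded payments and $C\log T\le m\le T$, we prove lower bounds of $\Omega(m^{1/3}T^{2/3})$ and $\Omega(m^{1/5}T^{4/5})$ for the two problems. Thus $2/3$ is the best exponent compatible with polynomial dependence on $m$, and the second rate is tight in this range.

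**CCS CONCEPTS:** • Theory of computation → Algorithmic game theory; Online learning theory.

## 1 INTRODUCTION

Content platforms pay creators through contracts, and GenAI has changed how creators respond to them. Liu, Zheng, Wu and Chen [1] identify the resulting problem of *GenAI-induced effort degradation*: a creator who could do better work uses GenAI because the saved effort outweighs the lost reward. Their remedy is to give equal profit for equal quality, however the content was made. Their creators share a cost function and have private effort budgets. Each works either by hand or entirely with GenAI, and a perfect detector tells the two apart. For a $d$-dimensional contract family, they report regret $O(T^{d/(d+1)})$.

Two challenges remain. The first is that creators combine human effort and GenAI in many ways, and detectors make mistakes. The platform may know neither the available methods nor how they appear to its detector. The second is the curse of dimensionality. The exponent $d/(d+1)$ tends to one, and for general hidden-action contracts such behavior is unavoidable [2].

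We address both challenges through a consequence of the equal-profit principle. Suppose that some contract $\theta$ exactly reimburses every method. A creator's response to a contract $p$ then depends only on the *direction* of $p-\theta$. Using this symmetry, we express the profit lost in a round through a quadratic polynomial that the platform can estimate from a single outcome. Contract design becomes online linear optimization over means and covariances.

Our contributions are as follows. Throughout, creators are myopic and there are $m$ non-null outcomes.

- **First-best learning.** If a reimbursing contract exists in $[0,1]^m$, we obtain regret $O(mT^{2/3}\log T)$ against the first best (Theorem 1). Methods may be infinite in number, their outcome distributions are unknown, and capabilities may be chosen adaptively by an adversary. For i.i.d. creators, we can also meet a strictly feasible floor on average quality, up to a sublinear shortfall (Corollary 1).
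- **Arbitrary costs.** For any fixed sequence of creators, we compete with the best contract that preserves the effort induced by a reference contract. Profit regret and quality loss are both $O(m^{1/5}T^{4/5})$ (Theorem 2).
- **Lower bounds.** For payments in $[0,2]$ and $C\log T\le m\le T$, both exponents of $T$ are optimal, and so is the factor $m^{1/5}$. Without a reimbursing contract, a constraint on expected quality alone does not remove the curse of dimensionality (Theorem 3).

## 2 PRELIMINARIES

### 2.1 Online Contract Design

**Outcomes.** Each round produces an outcome in $\{0,1,\dots,m\}$, where $0$ means that no content is delivered. An outcome may record a quality grade, a detector reading and a realized revenue level, so the revenue distribution of a grade need not be known. Outcome $j\ge1$ has a known value $r_j\in[0,1]$, and outcome $0$ has value zero. Let $e_t\in\{0,1\}^m$ be the indicator vector of the outcome in round $t$, with $e_t=0$ for outcome $0$.

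**Content Creation.** A *method* is a pair $(F,c)$. The vector $F\in\mathbb R^m_+$, with $\|F\|_1\le1$, gives the probabilities of outcomes $1,\dots,m$, and $c\ge0$ is the effort cost. Creator $t$ has a compact set $A_t$ of methods that includes abstaining, $(0,0)$. This set reflects her budget, skills and tools. The platform never sees $A_t$ or the method used.

**Contract.** A contract has a base payment $b$ and bonuses $p\in\mathbb R^m$. It pays $b$ for outcome $0$ and $b+p_j$ for outcome $j$. Unless stated otherwise, all payments lie in $[0,2]$. When we give only $p$, we mean $b=0$.

**Creator.** Creator $t$ maximizes $\langle F,p\rangle-c$ over $A_t$, breaking ties by a measurable rule that depends on $p$. We write $F_t(p)$ for her outcome vector.

**Platform.** The platform posts $(b_t,p_t)$ and observes $e_t$. Its expected profit is $\pi_t=\langle F_t(p_t),r-p_t\rangle-b_t$. Creator $t$ may depend on the past, but not on the platform's randomization in round $t$. If $n$ creators face each contract, as in [1], the platform can learn from a uniformly random one, and our upper bounds hold per creator.

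### 2.2 Problem Formulation

The *first best* in round $t$ and the regret are

$$S_t=\max_{(F,c)\in A_t}\langle F,r\rangle-c,\qquad \mathfrak R_T=\mathbb E\sum_{t=1}^T(S_t-\pi_t).$$

Profit equals surplus minus the creator's utility, which is nonnegative. Hence no contract earns more than $S_t$, even if it is tailored to creator $t$. Moreover, $\mathfrak R_T$ is the surplus lost to degraded effort plus the utility left to creators.

**Assumption 1 (Reimbursable Costs).** *There is an unknown $\theta\in[0,1]^m$ such that $c=\langle F,\theta\rangle$ for all $t$ and all $(F,c)\in A_t$.*

The model of [1], with finitely many quality grades and revenue levels, satisfies this assumption. There $\theta$ pays each grade and label its effort cost. The equal-profit rule of [1] says that the contract minus $\theta$ depends on quality alone.

The assumption also covers collaboration and noisy detection. Suppose that there are $K$ methods, each with its own label, and that each is mislabeled with probability at most $\epsilon<1/2$ according to an unknown confusion matrix $N$. If all costs lie in $[\epsilon,1-\epsilon]$, the assumption holds with $\theta=N^{-1}c$. Indeed, $N\mathbf 1=\mathbf 1$ and $\|N^{-1}\|_{\infty}\le(1-2\epsilon)^{-1}$, so $\|\theta-\frac12\mathbf 1\|_\infty\le\frac12$.

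### 2.3 Design Challenges

**Degradation Is Invisible.** After poor content, the platform cannot tell whether the creator lacked the ability or the incentive. It cannot check by changing the contract, because the next creator may be different.

**Good Contracts Are Fragile.** The contract $\theta+s(r-\theta)$ earns $(1-s)S_t$ for each $s\in(0,1]$. However, all methods tie at $\theta$. For small $s$, a small error in any direction can therefore change the creator's choice. In addition, $\theta$ need not be identifiable.

## 3 CONTRACT DESIGN

**Solution Setup.** This section uses Assumption 1. The value vector $r$ may change between rounds, provided that it is determined before each round. For $T\ge2$, set

$$G=225\,m\log T,\quad \gamma=GT^{-1/3},\quad \eta=\gamma^2/G^2,\quad \delta=T^{-8},\quad \lambda_0=T^{-3}.$$

If $\gamma>1$, the algorithm posts the zero contract, whose regret is at most $T\le GT^{2/3}$. We therefore assume $\gamma\le1$, which implies $m\le T$.

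The algorithm maintains a mean $\mu$ and a covariance $\Sigma$ for its estimate of $\theta$. They are stored as a matrix in

$$\mathcal Y=\left\{\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix}:\ \mu\in[0,1]^m,\ \Sigma\succeq\delta I,\ \Sigma_{ii}+\mu_i^2\le\mu_i+\delta\ \ \forall i\right\}.$$

This set is compact and consists of positive definite matrices. It is convex, because $\Sigma\succeq\delta I$ is equivalent to $Y\succeq\operatorname{diag}(0,\delta I)$ and the other constraints are linear in $Y$. Note that $\Sigma_{ii}\le1$. The initial point $Y_1$ has $(\mu,\Sigma)=(\frac12\mathbf 1,\frac14I)$. The comparator $Y^*$ has $(\mu,\Sigma)=(\theta,\delta I)$.

For a polynomial $\ell(z)$ of degree at most two, let $Y[\ell]$ be its expectation when $z$ has the mean and covariance stored in $Y$. This is linear in $Y$.

Fix a round $t$, and let $\mu,\Sigma$ be the parameters of $Y_t$. We also write polynomials in the variable

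$$y=\Sigma^{-1/2}(z-\mu).$$

If $\ell=(1,y)^\top J(1,y)$ with $J$ symmetric, put $\|\ell\|_t=\|J\|_F$.

**Step 0: Smoothing.** Draw $\zeta\in[0,1/T]^m$ with independent coordinates of density $2T\sin^2(\pi Tx)$. Define

$$H(p)=\langle F_t(p),r-\mu\rangle,\qquad \Phi(v)=\mathbb E_\zeta H(r+\zeta+v).$$

**Lemma 1.** *The function $\Phi$ is continuously differentiable, with $\|\nabla\Phi\|_\infty\le4T$. For all $x\in\mathbb R^m$ and $\alpha,\lambda\ge0$,*

$$\mathbb E_\zeta H\!\left(\frac{r+\zeta+\alpha\mu+\lambda x}{1+\alpha+\lambda}\right)=\Phi\big(\alpha(\mu-\theta)+\lambda(x-\theta)\big).$$

The lemmas of this section are proved in Appendix A. With probability $1-\gamma$, the platform posts the *regular contract*

$$p^{\rm reg}=\frac{r+\zeta+T\mu}{1+T},$$

which is the estimated cost plus a small share of the estimated surplus. Let $\pi_t^{\rm reg}$ be its expected profit.

**Step 1: Measuring the Lost Profit.** The contract $r+\zeta$ induces almost efficient effort. We connect it to the regular contract by two paths that meet. The paths are indexed by $k\in\{1,2\}$ and have parameters

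$$(\alpha_1,\kappa_1,\Lambda_1)=(0,\tfrac14,2T),\qquad(\alpha_2,\kappa_2,\Lambda_2)=(T,\tfrac12,T).$$

For $\xi$ in the Euclidean unit ball $\mathbb B$ and $0\le\lambda\le\Lambda_k$, put

$$x_k=\mu+\kappa_k\Sigma^{1/2}\xi,\qquad P_k(\xi,\lambda)=\frac{r+\zeta+\alpha_k\mu+\lambda x_k}{1+\alpha_k+\lambda},$$

$$v_k(\xi,\lambda)=\alpha_k(\mu-\theta)+\lambda(x_k-\theta),\qquad K_k(\xi,\lambda)=\Phi(v_k(\xi,\lambda)).$$

Path 1 starts at $r+\zeta$, path 2 starts at $p^{\rm reg}$, and $v_1(\xi,\Lambda_1)=v_2(\xi,\Lambda_2)$. By Lemma 1, if the platform posts $P_k(\xi,\lambda)$, then $\langle e_t,r-\mu\rangle$ has mean $K_k(\xi,\lambda)$. Every $P_k$ lies in $[-\frac12,\frac32]^m$, so the base payment $b=\frac12$ makes it admissible.

Let $\mathbb E_{\mathbb B}$ average over uniform $\xi\in\mathbb B$. Put $w_k=1+\kappa_k\langle y,\xi\rangle$ and $\bar F=\mathbb E_\zeta F_t(r+\zeta)$. Define the quadratic polynomials

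$$Q_k(z)=\mathbb E_{\mathbb B}\int_{\lambda_0}^{\Lambda_k}w_k\,\big\langle z-\theta,\nabla\Phi(v_k(\xi,\lambda))\big\rangle\,d\lambda,\tag{1}$$

$$\ell_t(z)=Q_2(z)-Q_1(z)+\langle\bar F,z-\mu\rangle.$$

Each $Q_k$ vanishes at $\theta$. The weight $w_k$ is chosen so that $Y_t[Q_k]$ is the average change of $K_k$ along path $k$. These two properties give the following bound.

**Lemma 2.** $S_t-\pi_t^{\rm reg}\le Y_t[\ell_t]-Y^*[\ell_t]+18/T$.

Although (1) contains $\theta$, the platform can estimate it. Let $L_k=\log(\Lambda_k/\lambda_0)$, and call $\lambda$ *log-uniform* if it has density $1/(L_k\lambda)$ on $[\lambda_0,\Lambda_k]$. Each path has four probes.

| $\xi$ uniform on | $\lambda$ | Polynomial $\chi$ |
|---|---|---|
| unit ball | $\Lambda_k$ | $w_k$ |
| unit ball | $\lambda_0$ | $-w_k$ |
| unit sphere | log-uniform | $L_k\,m\,w_k\,(\langle y,\xi\rangle/\kappa_k-1)$ |
| unit ball | log-uniform | $L_k\,(m w_k+\kappa_k\langle y,\xi\rangle-\lVert y\rVert_2^2)$ |

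A probe draws $\xi$ and $\lambda$ independently, posts $(\frac12,P_k(\xi,\lambda))$, and returns the polynomial $(-1)^k\langle e_t,r-\mu\rangle\chi$. A ninth probe posts $r+\zeta$ and returns $\langle e_t,z-\mu\rangle$.

**Lemma 3.** *The expected returns of the nine probes sum to $\ell_t$. Every return has $\|\cdot\|_t$-norm at most $G/9$.*

**Step 2: Updating the Estimate.** We apply mirror descent with the Bregman divergence of $-\log\det$,

$$D(Y,Y')=\operatorname{tr}(Y'^{-1}Y)-\log\det(Y'^{-1}Y)-(m+1).$$

> **Algorithm 1: Learning a First-Best Contract**
>
> For $t=1,\dots,T$, draw a fresh $\zeta$ and do the following.
> 1. With probability $1-\gamma$, post $p^{\rm reg}$ and set $\hat\ell_t=0$.
> 2. Otherwise, run a uniformly random probe, and let $\hat\ell_t$ be $9/\gamma$ times its return.
> 3. Set $Y_{t+1}=\arg\min_{Y\in\mathcal Y}\ \eta Y[\hat\ell_t]+D(Y,Y_t)$.

**Lemma 4.** *If $\eta\|\hat\ell_t\|_t\le\frac12$ for all $t$, then*

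$$\sum_t\big(Y_t[\hat\ell_t]-Y^*[\hat\ell_t]\big)\le\frac{8m\log T}{\eta}+\eta\sum_t\|\hat\ell_t\|_t^2.$$

**Theorem 1 (First-Best Regret).** *Under Assumption 1, against any adaptively chosen creators, Algorithm 1 has $\mathfrak R_T=O(mT^{2/3}\log T)$, with an absolute constant.*

*Proof.* Condition on the past and on creator $t$. Lemma 3 gives $\mathbb E\hat\ell_t=\ell_t$ and $\mathbb E\|\hat\ell_t\|_t^2\le G^2/\gamma$. It also gives $\eta\|\hat\ell_t\|_t\le\gamma/G\le\frac12$. Profits lie in $[-2,1]$, so $\mathbb E\pi_t\ge\pi_t^{\rm reg}-3\gamma$. By Lemmas 2 and 4,

$$\mathfrak R_T\le\frac{8m\log T}{\eta}+\frac{\eta TG^2}{\gamma}+3\gamma T+18\le\frac{G^3}{\gamma^2}+4\gamma T+18=5GT^{2/3}+18.\qquad\square$$

**Discussion.** The algorithm does not discretize contracts or enumerate methods. It solves one convex program with $O(m^2)$ variables in each probing round. Only probes use a base payment. If $r,\theta\in[0,B]^m$, rescaling multiplies the payments and the regret by $B$.

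## 4 EXTENSION TO QUALITY FLOORS AND ARBITRARY COSTS

### 4.1 Quality Floors

Liu et al. also maximize profit subject to a quality requirement. We treat a version in which quality is averaged over time. Let $g\in[0,1]^m$ be the quality of the outcomes and let $q\ge0$ be a given floor. Suppose that creators are i.i.d. and that, for a known $\sigma\in(0,1]$,

$$\mathbb E\max_{(F,c)\in A_t}\langle F,g\rangle\ge q+\sigma.$$

Let $\mathrm{OPT}$ be the supremum of expected surplus over all randomized assignments of feasible methods to creators with expected quality at least $q$.

**Corollary 1.** *Under these conditions and Assumption 1, there is a policy with payments in $[0,8/\sigma]$ whose expected total profit is at least $T\cdot\mathrm{OPT}-O(\sigma^{-1}mT^{2/3}\log T)$ and whose expected total quality is at least $Tq-O(mT^{2/3}\log T)$.*

We use the standard bound for projected gradient descent [3]. If $x_{t+1}$ is the projection of $x_t-\eta'd_t$ onto a closed convex set, then every $x$ in the set satisfies

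$$\sum_t\langle d_t,x_t-x\rangle\le\frac{\|x_1-x\|_2^2}{2\eta'}+\frac{\eta'}2\sum_t\|d_t\|_2^2.\tag{2}$$

*Proof.* Let $R$ be the bound of Theorem 1. Run Algorithm 1 with $B=4/\sigma$ and value vector $r+\nu_tg$. Update $\nu_t\in[0,3/\sigma]$ by gradient descent, with $\nu_1=0$, $d_t=\langle e_t,g\rangle-q$ and step size $3/(\sigma\sqrt T)$. Define

$$\Psi(\nu)=\mathbb E\max_{(F,c)\in A_t}\langle F,r+\nu g-\theta\rangle-\nu q.$$

Since $\Psi(0)\le1$ and $\Psi(\nu)\ge\nu\sigma-1$, this convex function has a minimizer $\nu^*\le2/\sigma$ on $[0,\infty)$. Weak duality gives $\Psi(\nu^*)\ge\mathrm{OPT}$.

Let $\Pi$ be the expected total profit, and let $V=-\mathbb E\sum_td_t$ be the quality shortfall. Theorem 1 gives $\Pi+\mathbb E\sum_t\nu_td_t\ge T\Psi(\nu^*)-4R/\sigma$. By (2), every $\nu\in[0,3/\sigma]$ therefore satisfies

$$\Pi-\nu V\ge T\Psi(\nu^*)-(4R+3\sqrt T)/\sigma.$$

Taking $\nu=0$ proves the profit bound. Profit is at most surplus, so $\Pi-\nu^*V\le T\Psi(\nu^*)$. Taking $\nu=3/\sigma$ now gives $V\le4R+3\sqrt T$. $\square$

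### 4.2 Extended Problem Setting

We now drop Assumption 1. The sequence of creators is arbitrary but fixed in advance. The first best may be unattainable, so we ask how cheaply the platform can sustain a desired level of effort.

The platform specifies that effort through a *reference contract* $h\in[0,1]^m$. This may be its current contract, or it may be $h=r$, which induces efficient effort. Let $(F_t^*,c_t^*)$ be creator $t$'s response to $h$. Under a contract $f\in[0,1]^m$, the total gain that creators can obtain by leaving these methods is $\tau(f)=\sum_t\tau_t(f)$, where

$$\tau_t(f)=\max_{(F,c)\in A_t}\big(\langle F,f\rangle-c\big)-\big(\langle F_t^*,f\rangle-c_t^*\big).$$

**Definition 1 (Degradation-Free Contract).** *A contract $f\in[0,1]^m$ is degradation-free if $\tau(f)=0$. The regret against these contracts is*

$$\mathfrak R_T^h=\max_{f:\,\tau(f)=0}\sum_t\langle F_t^*,r-f\rangle-\mathbb E\sum_t\pi_t.$$

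The reference $h$ is itself degradation-free. Algorithm 2 lowers the pay for outcomes seen under its own contract and raises the pay for outcomes seen under $h$. It discounts the raises slightly, which pushes payments down.

> **Algorithm 2: Learning a Degradation-Free Contract**
>
> Given $\epsilon$, set $f_1=\mathbf 1$. For $t=1,\dots,T$:
> 1. With probability $1-\epsilon$, post $f_t$ and set $d_t=e_t/(1-\epsilon)$.
> 2. Otherwise, post $h$ and set $d_t=-(1-\epsilon)e_t/\epsilon$.
> 3. Let $f_{t+1}$ be the projection of $f_t-\epsilon^3d_t$ onto $[0,2]^m$.

### 4.3 Theoretical Analysis

**Theorem 2 (Arbitrary Costs).** *Fix any sequence of creators, and let $(m/T)^{1/5}\le\epsilon\le\frac12$. For all $f,g\in[0,1]^m$, Algorithm 2 satisfies*

$$\mathbb E[\text{total payment}]\le\sum_t\langle F_t^*,f\rangle+4\epsilon T+\tau(f)/\epsilon,$$

$$\mathbb E\sum_t\langle e_t,g\rangle\ge\sum_t\langle F_t^*,g\rangle-3\epsilon T-\tau(f).$$

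*In particular, for $T\ge32m$ and $\epsilon=(m/T)^{1/5}$, we have $\mathfrak R_T^h\le7m^{1/5}T^{4/5}$. The loss in every quality measure $g$, relative to $h$, is then at most $3m^{1/5}T^{4/5}$.*

*Proof.* The conditional mean of $d_t$ is $\bar d_t=F_t(f_t)-(1-\epsilon)F_t^*$, and $\mathbb E\|d_t\|_2^2\le2/\epsilon$. By (2), every fixed $z\in[0,2]^m$ satisfies

$$\mathbb E\sum_t\langle\bar d_t,f_t-z\rangle\le\frac m{2\epsilon^3}+\epsilon^2T\le\Delta:=\tfrac32\epsilon^2T.\tag{3}$$

Let $c_t$ be the cost of the response to $f_t$. Its optimality and the definition of $\tau_t$ give

$$\langle F_t(f_t)-F_t^*,f_t\rangle\ge c_t-c_t^*\ge\langle F_t(f_t)-F_t^*,f\rangle-\tau_t(f).$$

Consequently,

$$\langle\bar d_t,f_t-f\rangle\ge\epsilon\langle F_t^*,f_t-f\rangle-\tau_t(f).\tag{4}$$

Apply (3) with $z=0$, and then with $z=f$ together with (4). This yields

$$\mathbb E\sum_t\langle F_t(f_t),f_t\rangle\le\mathbb E\sum_t\langle F_t^*,f_t\rangle+\Delta\le\sum_t\langle F_t^*,f\rangle+\frac{\Delta+\tau(f)}\epsilon+\Delta.$$

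Posting $h$ adds at most $\epsilon T$ in expectation, which proves the payment bound.

Next, apply (3) with $z=f+g$. The right side of (4) is at least $-\epsilon-\tau_t(f)$, so $-\mathbb E\sum_t\langle\bar d_t,g\rangle\le\Delta+\epsilon T+\tau(f)$. Hence

$$\mathbb E\sum_t\langle F_t^*-F_t(f_t),g\rangle\le\Delta+2\epsilon T+\tau(f).$$

The actual shortfall is $1-\epsilon$ times the left side, which proves the second bound. Taking $g=r$ and subtracting the payment bound gives the regret bound. $\square$

Theorem 2 also covers approximately reimbursable costs. Suppose that some $\theta\in[0,1]^m$ has $|c-\langle F,\theta\rangle|\le\beta$ for every method, with $\beta$ known. Take $h=r$ and $f=\theta$. Then $\tau_t(f)\le2\beta$ and $\langle F_t^*,r-f\rangle\ge S_t-\beta$. Choosing $\epsilon=\max\{(m/T)^{1/5},\sqrt\beta\}$ gives first-best regret $O(m^{1/5}T^{4/5}+\sqrt\beta\,T)$. Whenever the required $\epsilon$ exceeds $\frac12$, always posting $h$ meets these bounds up to a constant.

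## 5 LOWER BOUNDS

**Theorem 3.** *There are absolute constants $C,c_0>0$ with the following property. Let $T\ge2$, $C\log T\le m\le T$ and $r=\mathbf 1$. For every policy with payments in $[0,2]$, each statement below holds for some creator who has at most four methods and appears in every round.*

*(a) Assumption 1 holds, and $\mathfrak R_T\ge c_0\,m^{1/3}T^{2/3}$.*

*(b) For $h=r$, some degradation-free contract attains the first best, and $\mathfrak R_T^h\ge c_0\,m^{1/5}T^{4/5}$.*

*(c) With quality measured by $g=r$, the policy has regret at least $c_0T$ against a contract that induces the creator's highest expected quality.*

Taking $m=\lceil C\log T\rceil$ in (a) rules out a bound $\mathrm{poly}(m)\,T^a$ in Theorem 1 for any $a<2/3$. Part (b) shows that Theorem 1 fails if we assume only that a first-best contract exists. Part (c) explains why Definition 1 requires the method to be preserved, and not just its quality.

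*Proof.* **Construction.** Let $M=2\lfloor m/2\rfloor$, and ignore the last outcome if $m$ is odd. Draw $u=(u',-u')$ with $u'$ uniform in $\{\pm1\}^{M/2}$. Put

$$\theta_u=\tfrac12\mathbf 1+\tfrac14u,\qquad s=\langle\mathbf 1,p\rangle/M,\qquad X=\langle u,p\rangle/M.$$

The coordinates of an admissible $p$ differ by at most $2$. For each fixed $p$, Hoeffding's inequality therefore gives

$$\Pr_u(X\ge\tfrac18)\le e^{-M/256}.\tag{5}$$

Let $0<\epsilon\le\frac1{32}$. Besides abstaining, we use the following methods. Utilities exclude the base payment.

| Method | $M\cdot F$ | Cost | Utility |
|---|---|---|---|
| 1 (GenAI) | $\frac12\mathbf 1$ | $\frac14$ | $U_1=\frac12(s-\frac12)$ |
| 2 (assisted) | $(\frac12+\epsilon)\mathbf 1$ | $\frac14+\frac\epsilon2+\epsilon^2$ | $U_2=U_1+\epsilon(s-\frac12)-\epsilon^2$ |
| 3 (human) | $(\frac12+\beta)\mathbf 1+\kappa u$ | $\frac14+\frac\beta2+\frac\kappa4$ | $U_3=U_1+\beta(s-\frac12)+\kappa(X-\frac14)$ |

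The three parts use the following parameters.

| Part | Methods | $\kappa$ | $\beta$ | Comparison |
|---|---|---|---|---|
| (a) | 1, 3 | $\epsilon$ | $\epsilon$ | $U_3-U_1=\kappa(s+X-\frac34)$ |
| (b) | 1, 2, 3 | $16\epsilon^2$ | $\epsilon+\kappa$ | $U_3-U_2=\kappa(s+X-\frac{11}{16})$ |
| (c) | 1, 2, 3 | $8\epsilon^2$ | $\epsilon$ | $U_3-U_2=\kappa(X-\frac18)$ |

Ties follow a fixed priority order. The *null creator* is the same creator without method 3, so her behavior does not depend on $u$.

Method 3 has surplus $\frac14+\frac\beta2-\frac\kappa4\ge\frac14+\frac\epsilon4$. Whenever it is not chosen, profit is at most $\frac14$. Indeed, method 1 has surplus $\frac14$. Method 2 has surplus $\frac14+\frac\epsilon2-\epsilon^2$, and it is chosen only if $s\ge\frac12+\epsilon$, which leaves the creator at least $U_1\ge\frac\epsilon2$.

**Parts (a) and (b).** Method 3 is the unique response to $r$, so it is efficient. At $\theta_u$ we have $U_1=U_3=0>U_2$. Thus Assumption 1 holds in (a). In (b), $\theta_u$ is degradation-free and attains the first best. In both parts, the regret of every round is nonnegative.

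Call a contract *generous* if $s>\frac9{16}$. Call it a *hit* if it is not generous and $X\ge\frac18$.

If a contract is neither, method 3 is strictly suboptimal. The response then equals that of the null creator, and the regret of the round is at least $\epsilon/4$.

A generous contract leaves the creator at least $U_1>\frac1{32}$, so its regret is at least $\frac1{32}$. Under such a contract, the null creator uses method 1 in (a) and method 2 in (b). The real creator uses the same method or method 3, whose outcome vector is larger by $\kappa(\mathbf 1+u)/M$. Bounding KL divergence by $\chi^2$ divergence, the divergence of the real outcome law from the null one is at most

$$M\cdot\frac{(2\kappa/M)^2}{1/(2M)}+\frac{\kappa^2}{1/2-\epsilon}\le11\kappa^2.$$

Let $N=\lfloor M/(2048\cdot11\kappa^2)\rfloor$. Stop the interaction when the policy posts a hit or its $(N+1)$-th generous contract, before it sees the outcome. Let $\mathbb P$ and $\mathbb P_0$ be the joint laws of $u$ and the stopped history for the real and null creators. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le11\kappa^2N\le M/2048$.

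Let $E$ be the event of stopping at a hit. Choose $C$ so that $M\ge2048\log T$. Against the null creator, the unstopped sequence of contracts is independent of $u$. Hence (5) gives $\mathbb P_0(E)\le Te^{-M/256}\le e^{-M/512}$. By data processing,

$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{M/512}\le\frac12.$$

Outside $E$, the policy posts more than $N$ generous contracts or never posts a hit. Since $\epsilon/4\le\frac1{32}$, its regret averaged over $u$ is at least

$$\tfrac12\min\{(N+1)/32,\ \epsilon T/4\}=\Omega\big(\min\{M/\kappa^2,\ \epsilon T\}\big).$$

Take $\epsilon=\frac1{32}(M/T)^{1/3}$ for (a) and $\epsilon=\frac1{32}(M/T)^{1/5}$ for (b). Some $u$ attains at least the average.

**Part (c).** Take $\epsilon=\frac1{32}$. Methods 2 and 3 both have the highest expected quality. For small $\rho>0$, the contract $\theta_u+\rho\mathbf 1$ induces method 3. Its profit tends to $\frac14+\frac\epsilon2-2\epsilon^2$ as $\rho\to0$.

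The real and null interactions coincide until a contract has $X\ge\frac18$. By (5), with probability at least $\frac12$ this never happens, and method 3 is never used. No round earns more than $\frac14+\frac\epsilon2$. The policy's expected average profit is therefore at most $\frac14+\frac\epsilon4$. The gap $\frac\epsilon4-2\epsilon^2$ is a positive constant. $\square$

## 6 RELATED WORK

### 6.1 Creator Economy

Effort degradation, the equal-profit principle and the model of shared costs with private budgets come from Liu et al. [1]. They allow continuous quality and constrain it in each round, whereas we use finitely many outcomes and control cumulative quality. Zhu et al. [4] study revenue-sharing and feature-based contracts, with regret exponents that grow with the dimension for the latter. Chaimanowong [5] studies compensation without an AI detector, and Wu et al. [6] study disclosure of AI use.

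### 6.2 Learning for Contract Design

Ho et al. [7] and Zhu et al. [8] developed the bandit approach to contracts. Ai et al. [2] determine the general minimax regret for a fixed number of outcomes, which is $\tilde\Theta_m(T^{(m+1)/(m+2)})$ in our notation. Polynomial guarantees are known for a fixed number of actions [9], and under stochastic dominance with diminishing returns [10]. Regret $O(T^{2/3})$ is known for two actions with adversarial one-dimensional types [11]. Compared with these works, Theorem 1 restricts costs, but it allows arbitrary changing action sets and competes with the first best.

Roth et al. [12] induce a target response by price adjustment, for one agent with a strongly concave utility. Algorithm 2 builds on that idea. It needs no curvature, handles changing agents, and approaches the cheapest implementation, which is the first stage of the Grossman–Hart approach [13]. Its update resembles a gradient of the SPO+ loss [14]. The $\sqrt\beta$ loss in Section 4.3 parallels the known conversion from approximate to exact incentives [15]. Online inverse optimization [16] learns linear objectives over changing feasible sets, but it observes those sets and the chosen actions.

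### 6.3 Continuum-Armed Bandit

The closest technical precedent for Algorithm 1 is the work of Lee and Valiant [17], who optimize star-convex functions by sampling at many scales to locate an unknown center. Loss estimates adapted to the learner's distribution appear in [18], and quadratic surrogates appear in [19]. Estimating derivatives through the divergence theorem follows Flaxman et al. [20]. Lemma 4 is a standard barrier argument [21, 22], and Corollary 1 uses the usual primal-dual treatment of long-term constraints [23]. The new ingredient is the polynomial (1), which bounds first-best regret although profit is neither concave nor continuous.

## 7 CONCLUSION

When one bounded contract reimburses all methods, a platform can learn to earn the first best from myopic creators with regret linear in the number of outcomes. It needs no list of methods and no model of its detector. For arbitrary costs, it can still compete with the best degradation-free contract, at a rate that is optimal for $C\log T\le m\le T$.

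Two gaps remain. The dependence on $m$ in the first-best problem lies between $m^{1/3}$ and $m$. Our lower bounds also leave open whether better exponents are possible when $m$ is fixed and $T$ is exponentially larger.

## A PROOF

### A.1 Proof of Lemma 1

We have $|H|\le1$. The density of $\zeta$ is continuously differentiable and compactly supported, and each of its partial derivatives has $L^1$ norm $4T$. Differentiating the convolution proves the first claim.

By Assumption 1, the creator maximizes $\langle F,p-\theta\rangle$. Multiplying $p-\theta$ by a positive number leaves the set of maximizers unchanged. Let $P$ be the contract in the lemma, and let $v=\alpha(\mu-\theta)+\lambda(x-\theta)$. Then

$$(1+\alpha+\lambda)(P-\theta)=(r+\zeta+v)-\theta.$$

So $P$ and $r+\zeta+v$ have the same maximizers. Each maximizer is a subgradient of the finite convex function $p\mapsto\max_F\langle F,p-\theta\rangle$, which is differentiable almost everywhere. Since $\zeta$ has a density, the maximizer is almost surely unique. Hence $H(P)=H(r+\zeta+v)$ almost surely. $\square$

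### A.2 Proof of Lemma 2

**Value at $Y_t$.** Under $Y_t$, the variable $y$ has mean $0$ and covariance $I$. Since $z=\mu+\Sigma^{1/2}y$,

$$Y_t[w_k(z-\theta)]=\mu-\theta+\kappa_k\Sigma^{1/2}\xi=x_k-\theta.$$

Also $\partial_\lambda K_k=\langle x_k-\theta,\nabla\Phi(v_k)\rangle$. Therefore

$$Y_t[Q_k]=\mathbb E_{\mathbb B}\big[K_k(\xi,\Lambda_k)-K_k(\xi,\lambda_0)\big].$$

The terms at $\Lambda_1$ and $\Lambda_2$ are equal because the paths meet. Since $\|x_k-\theta\|_1\le\frac32m$, Lemma 1 gives

$$|K_k(\xi,\lambda_0)-K_k(\xi,0)|\le6mT\lambda_0\le6/T.$$

The last term of $\ell_t$ has mean zero under $Y_t$. Thus

$$Y_t[\ell_t]\ge\Phi(0)-\Phi(T(\mu-\theta))-12/T.$$

**Value at $Y^*$.** Under $Y^*$, the variable $z-\theta$ has mean $0$ and covariance $\delta I$. Hence

$$Y^*[w_k(z-\theta)]=\delta\kappa_k\Sigma^{-1/2}\xi.$$

This vector has Euclidean norm at most $\kappa_k\sqrt\delta$, because $\Sigma\succeq\delta I$. Using $\kappa_k\Lambda_k=T/2$ and $\|\nabla\Phi\|_2\le4\sqrt m\,T$, we get $|Y^*[Q_k]|\le2\sqrt m\,T^2\sqrt\delta\le2/T$. Thus

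$$Y^*[\ell_t]\le\langle\bar F,\theta-\mu\rangle+4/T.$$

**Combining the two.** Since $\Phi(0)=\langle\bar F,r-\mu\rangle$,

$$Y_t[\ell_t]-Y^*[\ell_t]\ge\langle\bar F,r-\theta\rangle-\Phi(T(\mu-\theta))-16/T.$$

A response $F$ to $r+\zeta$ has $\langle F,r+\zeta-\theta\rangle\ge S_t$, so $\langle\bar F,r-\theta\rangle\ge S_t-1/T$. Finally, $p^{\rm reg}\le\mu+\mathbf 1/T$ coordinatewise, so Lemma 1 gives $\pi_t^{\rm reg}\ge\Phi(T(\mu-\theta))-1/T$. The claim follows. $\square$

### A.3 Proof of Lemma 3

Fix $z$ and drop the index $k$. We have

$$z-\theta=(x-\theta)+\Sigma^{1/2}(y-\kappa\xi),\qquad\nabla_\xi K=\lambda\kappa\Sigma^{1/2}\nabla\Phi(v).$$

The integrand of (1) is therefore

$$w\,\partial_\lambda K+\lambda^{-1}\langle W,\nabla_\xi K\rangle,\qquad\text{where }W(\xi)=w\,(y/\kappa-\xi).$$

Integrating the first term over $\lambda$ gives the first two rows of the probe table. For the second term, let $\mathbb E_{\mathbb S}$ average over the unit sphere. The divergence theorem gives

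$$\mathbb E_{\mathbb B}\langle W,\nabla_\xi K\rangle=m\,\mathbb E_{\mathbb S}\big[K\langle W,\xi\rangle\big]-\mathbb E_{\mathbb B}\big[K\operatorname{div}W\big].$$

On the sphere, $\langle W,\xi\rangle=w(\langle y,\xi\rangle/\kappa-1)$. Moreover, $\operatorname{div}W=\|y\|_2^2-\kappa\langle y,\xi\rangle-mw$. Integrating against $d\lambda/\lambda$ gives the last two rows.

Hence $Q_k$ is the sum of $\mathbb E[K_k\chi]$ over the four rows. Given $(\xi,\lambda)$, the observation $\langle e_t,r-\mu\rangle$ has mean $K_k(\xi,\lambda)$. The ninth probe has mean $\langle\bar F,z-\mu\rangle$. This proves the first claim.

For the norms, a product $(a_0+\langle a,y\rangle)(b_0+\langle b,y\rangle)$ has norm at most $\|(a_0,a)\|_2\|(b_0,b)\|_2$, and the polynomial $\|y\|_2^2$ has norm $\sqrt m$. The four rows therefore have norms at most

$$2,\qquad 2,\qquad L_km(1+\kappa^2)/\kappa\le5mL_k,\qquad 3mL_k.$$

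Since $L_k\le5\log T$ and $|\langle e_t,r-\mu\rangle|\le1$, each return has norm at most $25m\log T=G/9$. The ninth return is $\langle\Sigma^{1/2}e_t,y\rangle$, whose norm is at most $\max_i\sqrt{\Sigma_{ii}}\le1$. $\square$

### A.4 Proof of Lemma 4

First-order optimality of $Y_{t+1}$ and the three-point identity for Bregman divergences give

$$\eta\big(Y_{t+1}[\hat\ell_t]-Y^*[\hat\ell_t]\big)\le D(Y^*,Y_t)-D(Y^*,Y_{t+1})-D(Y_{t+1},Y_t).\tag{6}$$

Let $A=\begin{pmatrix}1&0\\ \mu&\Sigma^{1/2}\end{pmatrix}$, so that $Y_t=AA^\top$ and $(1,z)=A(1,y)$. Write $\eta\hat\ell_t=(1,y)^\top J(1,y)$ with $J$ symmetric and $\|J\|_F\le\frac12$. For $Z=A^{-1}Y_{t+1}A^{-\top}$,

$$\begin{aligned}\eta\big(Y_t[\hat\ell_t]-Y_{t+1}[\hat\ell_t]\big)-D(Y_{t+1},Y_t)&=\operatorname{tr}J-\operatorname{tr}((I+J)Z)+\log\det Z+m+1\\&\le\operatorname{tr}J-\log\det(I+J)\le\|J\|_F^2.\end{aligned}\tag{7}$$

The first inequality applies $\log x\le x-1$ to the eigenvalues of $(I+J)^{1/2}Z(I+J)^{1/2}$. The second uses $x-\log(1+x)\le x^2$ for $|x|\le\frac12$.

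Add (6) and (7), sum over $t$, and divide by $\eta$. The result follows from $D\ge0$ and

$$D(Y^*,Y_1)=4\delta m+4\|\theta-\tfrac12\mathbf 1\|_2^2-m+m\log\frac1{4\delta}\le m\log\frac1\delta=8m\log T.\qquad\square$$

## REFERENCES

[1] Y. Liu, Z. Zheng, F. Wu, and G. Chen. 2025. Online Contract Design for Creator Economy in the Era of GenAI. *MobiHoc*.

[2] R. Ai, D. Simchi-Levi, and H. Zhong. 2026. Minimax-Optimal Online Contract Design with Unrestricted Bounded Contracts. arXiv:2609.20353.

[3] M. Zinkevich. 2003. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. *ICML*.

[4] B. Zhu, S. P. Karimireddy, J. Jiao, and M. I. Jordan. 2023. Online Learning in a Creator Economy. arXiv:2305.11381.

[5] W. Chaimanowong. 2026. Content Platform GenAI Regulation via Compensation. arXiv:2604.06194.

[6] J. Wu, Z. Zhang, and A. Mehra. 2026. When Is Self-Disclosure Optimal? Incentives and Governance of AI-Generated Content. arXiv:2601.18654.

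[7] C.-J. Ho, A. Slivkins, and J. W. Vaughan. 2016. Adaptive Contract Design for Crowdsourcing Markets. *JAIR* 55.

[8] B. Zhu, S. Bates, Z. Yang, Y. Wang, J. Jiao, and M. I. Jordan. 2023. The Sample Complexity of Online Contract Design. *EC*.

[9] F. Bacchiocchi, M. Castiglioni, A. Marchesi, and N. Gatti. 2024. Learning Optimal Contracts: How to Exploit Small Action Spaces. *ICLR*.

[10] Y. Chen, Z. Chen, X. Deng, and Z. Huang. 2024. Are Bounded Contracts Learnable and Approximately Optimal? *EC*.

[11] R. Poiani, M. Bernasconi, and A. Celli. 2026. Regret Minimization in Single-Dimensional Contract-Design with Binary Actions. arXiv:2606.06125.

[12] A. Roth, J. Ullman, and Z. S. Wu. 2016. Watch and Learn: Optimizing from Revealed Preferences Feedback. *STOC*.

[13] S. J. Grossman and O. D. Hart. 1983. An Analysis of the Principal-Agent Problem. *Econometrica* 51.

[14] A. N. Elmachtoub and P. Grigas. 2022. Smart "Predict, then Optimize". *Management Science* 68.

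[15] P. Dütting, T. Roughgarden, and I. Talgam-Cohen. 2021. The Complexity of Contracts. *SIAM Journal on Computing* 50.

[16] A. Bärmann, S. Pokutta, and O. Schneider. 2017. Emulating the Expert: Inverse Optimization through Online Learning. *ICML*.

[17] J. C. H. Lee and P. Valiant. 2016. Optimizing Star-Convex Functions. *FOCS*.

[18] S. Bubeck, R. Eldan, and Y. T. Lee. 2016. Kernel-Based Methods for Bandit Convex Optimization. arXiv:1607.03084.

[19] T. Lattimore and A. György. 2023. A Second-Order Method for Stochastic Bandit Convex Optimisation. *COLT*.

[20] A. D. Flaxman, A. T. Kalai, and H. B. McMahan. 2005. Online Convex Optimization in the Bandit Setting. *SODA*.

[21] J. Abernethy, E. Hazan, and A. Rakhlin. 2008. Competing in the Dark: An Efficient Algorithm for Bandit Linear Optimization. *COLT*.

[22] P. Christiano. 2014. Online Local Learning via Semidefinite Programming. *STOC*.

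[23] M. Mahdavi, R. Jin, and T. Yang. 2012. Trading Regret for Efficiency: Online Convex Optimization with Long Term Constraints. *JMLR* 13.
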